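# How Many Constraints Must Be Dropped at a Degenerate Point of an $l_p$ Norm Location Problem?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active set methods for the planar minisum multifacility location problem hold coinciding facilities together by the edges of a spanning forest, and leave a stationary point by dropping one of these edges. At a degenerate point the forest is not unique and the resulting direction may go uphill. We ask how few edges must be dropped, from the best forest, in order to descend, and whether a good choice can be computed.

For every fixed rational $p$ with $1<p<\infty$ we prove three results. It is NP-hard to decide whether one edge is enough. If one edge is enough, with relative margin $\varepsilon$, then a descent direction that drops at most two can be found in time polynomial in the length of the data and in $\log(1/\varepsilon)$. With $n$ new facilities, it is NP-hard to distinguish points at which two edges are enough from nonoptimal points at which more than $n^{1/9}$ are needed.

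For fixed $1\le k\le\ell$, the problem of descending with $\ell$ drops, given that $k$ drops descend with a margin specified in binary, is thus shown to be polynomial when $k=1<\ell$ and NP-hard in every other case.

**Key Words:** multifacility location problem, degeneracy, active set methods, minimum cut, computational complexity

## 1. Introduction

We study the nonsmooth points of the problem

$$\text{minimize}\quad f(x)=\sum_{1\le j<k\le n}v_{jk}\|x_j-x_k\|+\sum_{j=1}^n\sum_{i=1}^m w_{ji}\|x_j-y_i\| \tag{P1}$$

where

- $x_1,\dots,x_n\in\mathbb R^2$ are the positions of the new facilities,
- $y_1,\dots,y_m\in\mathbb R^2$ are the positions of the existing facilities,
- $v_{jk}$ and $w_{ji}$ are nonnegative weights, and
- $\|\cdot\|$ is the $l_p$ norm.

Throughout, $p$ is a fixed rational number with $1<p<\infty$, and $q$ is its conjugate exponent. Implied constants depend only on $p$.

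The function $f$ is convex, but it has no gradient where interacting facilities coincide. Overton [9] and Calamai and Conn [3] minimize it on a sequence of manifolds on which the coincidences are imposed as constraints. In [3] the coincidences are recorded in a graph, and a spanning forest of the graph plays the part of a simplex basis. A stationary point is left by dropping one forest edge whose Lagrange vector is too long. If the graph has a cycle the point is *degenerate*. The dropping direction may then go uphill, because it also pulls apart edges outside the forest.

Calamai and Conn meet this difficulty by perturbing the offending edges. They mention the subset tests of Juel and Love [8] as an alternative, and set them aside on grounds of cost. For $p=1$ such tests are exact and reduce to minimum cuts [12]. For other norms, Dax [5] and Plastria [13] give exact optimality conditions, and in the Euclidean case Dax obtains a descent direction from a constrained least-squares problem. That approach puts no limit on the number of coincidences broken. A similar obstacle arises in total variation problems. Raguet and Landrieu [14] split clusters by minimum cuts but need heuristics when the values are vectors, and Bredies, Iglesias and Walter [2] exhibit extremal vector fields with more than two values.

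In linear programming, every nonoptimal vertex has a basis from which one pivot makes progress, and such a basis can be found in polynomial time. Here we ask what becomes of this fact for P1. We know of no earlier treatment of the question.

The problem is made precise in §2. In §3 we prove that it is NP-hard to decide whether some forest has a descending dropping step. This is exactly the $l_p$ form of the subset test. In §4 we show that a second dropped edge removes the difficulty: polynomially many minimum cuts either produce a descent direction of that kind, or certify that no single drop descends with a prescribed margin, which may be exponentially small. In §5 we show that when two drops suffice, no fixed number of additional drops makes the search tractable unless P = NP. We also obtain the gap of $2$ versus $n^{1/9}$, and points at which the whole forest must be dropped at once.

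## 2. Problem Formulation and Dropping Directions

Fix a point $x$. A term of P1 is *active* if its weight is positive and its value at $x$ is zero. As in [3], the *active graph* $G$ has vertices $1,\dots,n+1$ and one edge $e$ for each active term. The edge carries the weight $\alpha_e$ of that term. A term $\|x_j-x_k\|$ joins $j$ to $k$, and a term $\|x_j-y_i\|$ joins $j$ to $n+1$.

Let $g_j\in\mathbb R^2$ be the gradient of the sum of the inactive terms with respect to $x_j$. Put $g_{n+1}=-\sum_{j\le n}g_j$ and $h_{n+1}=0$. The derivative of $f$ at $x$ in the direction $h$ is

$$D(h)=\sum_j g_j^Th_j+T(h),\qquad T(h)=\sum_{e=jk}\alpha_e\|h_j-h_k\|. \tag{2.1}$$

Adding one vector to all $n+1$ components of $h$ does not change (2.1), so the normalization $h_{n+1}=0$ can always be restored afterwards.

We call $h$ a *descent direction* if $D(h)<0$, and say that it has *margin* $\varepsilon$ if $D(h)<-\varepsilon T(h)$. We call $h$ a *$k$-drop direction* if $G$ has a spanning forest in which all but at most $k$ edges have equal values of $h$ at their two ends. The *drop number* $\nu(x)$ is the least $k$ for which a $k$-drop descent direction exists. It is infinite at a minimizer.

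For a vertex set $S$, let $1_S$ be its indicator function and let $g(S)=\sum_{j\in S}g_j$. Other vertex data are summed in the same way. Let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $\alpha(S)$ be their total weight. The point $x$ is *stationary*, in the sense of [3], precisely when $g(C)=0$ for every component $C$ of $G$.

For fixed $1\le k\le\ell$ we consider the following problem. All numbers are written in binary.

**DROP$(k,\ell)$.** *Given rational data for P1, a rational stationary point $x$ and a rational $\varepsilon\in(0,1)$ such that some $k$-drop direction has margin $\varepsilon$, find a rational $\ell$-drop descent direction.*

Such a problem is called NP-hard if a polynomial algorithm for it would imply P = NP. Theorems 3.1, 4.1 and 5.1 combine to give the following classification.

**Theorem 2.1.** *DROP$(k,\ell)$ can be solved in polynomial time if $k=1$ and $\ell\ge2$. It is NP-hard for all other $1\le k\le\ell$.*

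At a stationary point, $D$ and $T$ are sums of contributions from the components of $G$, and each contribution is unchanged when a constant is added to $h$. If $h$ has margin $\varepsilon$, so does its restriction to some component. We therefore treat one component at a time and assume from now on that $G$ is connected, with vertex set $V$ and $g(V)=0$.

A direction is then a $k$-drop direction exactly when $V$ can be divided into at most $k+1$ connected sets on each of which it is constant. In particular it takes at most $k+1$ distinct values. Call $S$ a *bond* if $S$ and $V-S$ are both nonempty and connected. We need the standard decomposition of a cut into bonds.

**Lemma 2.1.** *For any vertex set $S$ of a connected graph one can find, in polynomial time, bonds $A_1,\dots,A_r$ such that the sets $\delta(A_i)$ partition $\delta(S)$ and $1_S-\sum_i1_{A_i}$ is constant.*

**Proof.** Let $C$ run through the components of $G[S]$. The sets $\delta(C)$ partition $\delta(S)$. For each $C$, let $K$ run through the components of $G-C$. Every such component is attached to $C$, so $V-K$ is a bond. The sets $\delta(K)$ partition $\delta(C)$, and $1_C=1-\sum_K1_K$. The sets $V-K$ are therefore the required bonds. ▪

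Consequently, if the numbers $b_j$ sum to zero and $\lambda\alpha(S)+b(S)<0$ for some set $S$, then the same inequality holds for one of the bonds $A_i$.

**Lemma 2.2.** *For $\varepsilon\ge0$, a 1-drop direction with margin $\varepsilon$ exists if and only if*

$$\|g(S)\|_q>(1+\varepsilon)\,\alpha(S)\quad\text{for some }S\subset V. \tag{2.2}$$

**Proof.** Up to a constant, the nonconstant 1-drop directions are $a1_S$ with $a\ne0$ and $S$ a bond. Such a direction has margin $\varepsilon$ when $g(S)^Ta+(1+\varepsilon)\alpha(S)\|a\|<0$. Minimize over unit vectors $a$, and use the preceding remark to pass from an arbitrary set to a bond. ▪

To compare this with [3], take a spanning tree, an edge $e$ of it, and one of the two sides $S$ into which $e$ divides the tree. The Lagrange vector of $e$ is $\pm g(S)/\alpha_e$, so $e$ may be dropped when $\|g(S)\|_q>\alpha_e$. The dropping direction descends for the unperturbed problem exactly when $\|g(S)\|_q>\alpha(S)$. Thus $\nu(x)=1$ says that some choice of tree and edge makes the perturbation unnecessary.

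For $a\ne0$ we write $a^*$ for the gradient of $\|\cdot\|$ at $a$. Then $\|a^*\|_q=1$ and $a^{*T}a=\|a\|$. At $x_j=0$, a term $w\|x_j-y\|$ with $y\ne0$ contributes $-wy^*$ to $g_j$.

## 3. Dropping One Edge

For a fixed vector $a$, the best set $S$ is found by a minimum cut. Test (2.2) is therefore a one-parameter cut problem, and Carstensen [4] showed that such problems can have exponentially many breakpoints. We need more than a large count: the competing cuts must encode the solutions of a hard problem. The next lemma arranges this. Its use of geometrically growing coefficients to cancel a square resembles the argument of Pardalos and Vavasis [10] for general polyhedra.

For a simple graph $H$ on $\{1,\dots,r\}$, let $\operatorname{uncut}(H)$ be the least number of edges left uncut by a bipartition. It is NP-complete to decide whether $\operatorname{uncut}(H)\le K$, where $K$ is an integer with $0\le K\le r^2$ (this is the simple maximum cut problem [7]).

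**Lemma 3.1.** *From $H$ one can construct in polynomial time a graph $W$ on $2r$ vertices with nonnegative integer edge weights and cut function $c$, integers $\beta_v$ that sum to zero, and an integer $C$, such that*

$$\min_U\ \{c(U)-\beta(U)^2\}=C+\operatorname{uncut}(H).$$

**Proof.** Put $\gamma_i=r4^i$. Take vertices $i'$ and $i''$ with $\beta_{i'}=\gamma_i$ and $\beta_{i''}=-\gamma_i$. For $i\ne j$, join $i'$ to $j''$ with weight $2\gamma_i\gamma_j$. Increase this weight by one if $i<j$ and $ij$ is an edge of $H$.

Given $U$, let $\xi_i=1$ if $i'\in U$ and $\xi_i=-1$ otherwise. Define $\zeta_i$ from $i''$ in the same way. Put $X=\sum\gamma_i\xi_i$, $Y=\sum\gamma_i\zeta_i$ and $z_i=(\xi_i+\zeta_i)/2$. Let $u$ count the edges $ij$ of $H$ with $i<j$ and $\xi_i\ne\zeta_j$. Then

$$\beta(U)=\frac{X-Y}2,\qquad c(U)=u+\sum_{i\ne j}\gamma_i\gamma_j-XY+\sum_i\gamma_i^2\xi_i\zeta_i .$$

Now $\xi_i\zeta_i=2z_i^2-1$ and $XY+(X-Y)^2/4=(\sum\gamma_iz_i)^2$. With $C=\sum_{i\ne j}\gamma_i\gamma_j-\sum_i\gamma_i^2$ we obtain

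$$c(U)-\beta(U)^2=C+u+\Big\{2\sum_i\gamma_i^2z_i^2-\Big(\sum_i\gamma_iz_i\Big)^2\Big\}.$$

If $z\ne0$ and $i$ is the largest index with $z_i\ne0$, then $|\sum_j\gamma_jz_j|\le\frac43\gamma_i$. The expression in braces is then at least $\frac29\gamma_i^2>r^2$. If $z=0$ that expression vanishes, $\xi$ is arbitrary, and $u$ is the number of edges left uncut by $\xi$. ▪

**Theorem 3.1.** *It is NP-hard to decide whether $\nu(x)=1$, and DROP$(1,1)$ is NP-hard. Both statements hold with $x=0$ and with the four existing facilities $(\pm1,\pm1)$.*

**Proof.**

Part 1 [The instance.]

Put $a=(1,1)$ and $b=(1,-1)$, so that $a^*=2^{-1/q}a$ and $b^*=2^{-1/q}b$. With $\omega=(q-1)/2$, Taylor's theorem gives a constant $c_0$ such that

$$\big|\,\|a^*+\theta b^*\|_q-1-\omega\theta^2\big|\le c_0\theta^4\qquad(|\theta|\le\tfrac12). \tag{3.1}$$

Let $\Gamma=\sum\gamma_i$, which bounds every $|\beta(U)|$. Choose an integer $L=2^{O(r)}$ such that

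$$L\ge2\Gamma,\qquad c_0\Gamma^4\le\omega L^2/4,\qquad \Lambda:=L^2-\omega(C+K+\tfrac12)\ge rL\Gamma .$$

The new facilities are the vertices of $W$ and two further vertices $s$ and $t$. Keep the edges of $W$, with their weights multiplied by $\omega$. Join every vertex of $W$ to both $s$ and $t$ with weight $\Lambda/(2r)$. Finally, attach each new facility to one of $\pm a,\pm b$ with an integer weight, so that at $x=0$

$$g_s=L^2a^*,\qquad g_t=-L^2a^*,\qquad g_v=L\beta_v\,b^*\quad(v\in W).$$

All data are rational. The new facilities form one component of the active graph, and their gradients sum to zero. Hence $x=0$ is stationary.

Part 2 [The test (2.2).]

The test is unchanged by complementation, so assume $t\notin S$. If $S$ is nonempty and $s\notin S$, then $\alpha(S)\ge\Lambda/r\ge L\Gamma\ge\|g(S)\|_q$.

If $S=\{s\}\cup U$, then $\alpha(S)=\Lambda+\omega c(U)$. Applying (3.1) with $\theta=\beta(U)/L$ gives

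$$\|g(S)\|_q-\alpha(S)=\omega\big\{C+K+\tfrac12-c(U)+\beta(U)^2\big\}+E,\qquad |E|\le\omega/4 .$$

This is at least $\omega/4$ when

$$c(U)-\beta(U)^2\le C+K, \tag{3.2}$$

and it is negative otherwise. By Lemmas 2.2 and 3.1, $\nu(0)=1$ if and only if $\operatorname{uncut}(H)\le K$.

Part 3 [The search problem.]

Let $\Omega$ be the total active weight and put $\varepsilon=\omega/(5\Omega)$. If $\operatorname{uncut}(H)\le K$, then (2.2) holds with this $\varepsilon$, and any solution of DROP$(1,1)$ displays a set $U$ satisfying (3.2). That inequality can be checked in integer arithmetic. Running a polynomial algorithm for its time bound and checking its output would therefore decide whether $\operatorname{uncut}(H)\le K$. ▪

Eppstein [6] noted that no NP-hardness result was known for parametric closure problems. Lemma 3.1 supplies one for their bicriterion form.

**Corollary 3.1.** *Given integer weights $A$ and $B$ on the elements of a partial order, it is NP-hard to maximize $A(I)+B(I)^2$ over its downsets $I$.*

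**Proof.** Order the vertices and edges of $W$ by placing each edge above its ends. For a vertex $v$ let $A=-c(\{v\})$ and $B=\beta_v$. For an edge let $A$ be twice its weight and $B=0$. The best downset with vertex set $U$ has value $\beta(U)^2-c(U)$. ▪

## 4. Dropping Two Edges

The instances of §3 are hard because exponentially many cuts are almost tight, each in its own direction. Many of these cuts must share an edge. We show that two almost tight cuts with a common heaviest edge, and with sufficiently different directions, can be combined into a 2-drop descent direction. A search over directions therefore either stays small or finds such a pair.

Let $\mu\ge1$ be the number of edges of $G$. The eight signed permutations of the coordinates preserve the norm. By running the method once for each of them we may confine the search to the vectors $a(s)=(1,s)$ with $0\le s\le1$. Put $\psi(s)=\|a(s)\|$, and for $\emptyset\ne S\ne V$ put

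$$d_S(s)=\frac{D(a(s)1_S)}{\alpha(S)}=\psi(s)+\frac{g(S)^Ta(s)}{\alpha(S)} .$$

Thus $d_S-\psi$ is affine. If $a(s)1_S$ has margin $\varepsilon$, then $d_S(s)<-\varepsilon$.

We have $\psi''(s)=(p-1)s^{p-2}(1+s^p)^{1/p-2}$. Since this tends to $0$ or $\infty$ at the origin when $p\ne2$, we work on the dyadic ranges $[\rho,2\rho]$, where $\rho=\frac12,\frac14,\dots$. There is an integer $R\ge1$ depending only on $p$, and for each $\rho$ an easily computed power of two $\kappa$, such that

$$\kappa/R\le\psi''\le\kappa\ \text{ on }[\rho/2,4\rho],\qquad \kappa\rho^2=O(1). \tag{4.1}$$

If $s$ lies in an interval $[s_0,s_1]\subset[\rho,2\rho]$ of width $w$, the error bound for linear interpolation gives

$$\min\{d_S(s_0),d_S(s_1)\}\le d_S(s)+\kappa w^2. \tag{4.2}$$

The first lemma provides the basic operation, which we call PROBE$(s,\theta)$.

**Lemma 4.1.** *Let $s\in[0,1]$ and $\theta$ be rational, with $0<|\theta|\le\frac12$. In polynomial time, and with one minimum cut computation, we can either certify that $d_S(s)\ge\theta$ for all $S$, or return a bond $S$ with $d_S(s)<\theta+|\theta|$.*

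**Proof.** Compute a rational $\hat\psi$ within $|\theta|/4$ of $\psi(s)$. Compute rationals $b_j$ that sum to zero and satisfy

$$\sum_j|b_j-g_j^Ta(s)|\le\tfrac14|\theta|\min_e\alpha_e.$$

This takes polynomial time because $p$ is a fixed rational. For every $S$, the number $\hat\psi+b(S)/\alpha(S)$ is within $|\theta|/2$ of $d_S(s)$.

The number $\lambda=\hat\psi-\theta-|\theta|/2$ is positive, so $\lambda\alpha(S)+b(S)$ can be minimized over all sets by one minimum cut [11]. If the minimum is zero, then $d_S(s)\ge\theta$ for all $S$. If it is negative, Lemma 2.1 gives a bond at which it is negative, and this bond has $d_S(s)<\theta+|\theta|$. ▪

In particular, a bond returned for a negative $\theta$ gives a 1-drop descent direction $a(s)1_S$. The next lemma combines two almost tight bonds.

**Lemma 4.2.** *Let $w>0$ and $\eta=\kappa w^2$. Suppose that*

(1) *$s,s'\in[\rho,2\rho]$ and $|s'-s|\ge7R\mu^2w$,*

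(2) *$S$ and $S'$ are bonds with $d_S(s)\le2\eta$ and $d_{S'}(s')\le2\eta$, and*

(3) *one edge $e_0=uv$ has maximum weight both in $\delta(S)$ and in $\delta(S')$, with $u\in S\cap S'$ and $v\notin S\cup S'$.*

*Then we can list, in polynomial time, at most $\mu$ directions that are 2-drop directions, one of which satisfies $D(h)\le-\eta\,\alpha_{e_0}/16$.*

**Proof.** Put $a=a(s)$, $b=a(s')$, $\Delta=s'-s$ and $\tau=1/(4R\mu^2)$. Orient the edges of $G$ so that those in $\delta(S)$ leave $S$. For a function $\chi$ on $V$, let $\partial_e\chi$ be its value at the tail of $e$ minus its value at the head.

Part 1 [The candidate directions.]

Apply Lemma 2.1 to $S'\cap S$ in the connected graph $G[S]$. For each resulting bond $A$, form the function $1_A-1_A(u)1_S$. Next apply the lemma to $S'-S$ in $G[V-S]$, and for each resulting bond $A$ form $1_A-1_A(v)1_{V-S}$. Call all these functions $\chi_2,\dots,\chi_r$, and put $\chi_1=1_S$.

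Each $\chi_i$ is an indicator function or the negative of one. The difference $1_{S'}-\sum_i\chi_i$ is constant on $S$ and on $V-S$, and it vanishes at $u$ and $v$. Together with the partition property in Lemma 2.1, this gives

$$\sum_i\chi_i=1_{S'},\qquad \sum_i|\partial_e\chi_i|=|\partial_e1_{S'}|\quad\text{for }e\notin\delta(S). \tag{4.3}$$

The bonds used have disjoint nonempty edge sets, none containing $e_0$, so $r\le\mu$. The candidates are

$$h^i=a1_S+\tau b\chi_i\qquad(i=1,\dots,r).$$

Each is constant on at most three connected sets that partition $V$, and is therefore a 2-drop direction.

Part 2 [Two estimates for the norm.]

For $|t|\le\tau\le\frac14$ we have $\|a+tb\|=(1+t)\,\psi\big(s+t\Delta/(1+t)\big)$, and the argument of $\psi$ lies in $[\rho/2,4\rho]$. Also $a^{*T}b=\psi(s)+\Delta\psi'(s)$. Taylor's theorem and (4.1) give

$$\|a+tb\|\le\|a\|+t\,a^{*T}b+\kappa t^2\Delta^2,\qquad \|b\|-a^{*T}b\ge\frac{\kappa\Delta^2}{2R}. \tag{4.4}$$

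Part 3 [The sum of the derivatives is negative.]

Apply the first estimate of (4.4) to each edge of $\delta(S)$, with $t=\tau\partial_e\chi_i$. This gives

$$D(h^i)\le D(a1_S)+\tau F_i+\kappa\tau^2\Delta^2\alpha(S),$$

where

$$F_i=\sum_j\chi_i(j)\,g_j^Tb+\|b\|\sum_{e\notin\delta(S)}\alpha_e|\partial_e\chi_i|+a^{*T}b\sum_{e\in\delta(S)}\alpha_e\,\partial_e\chi_i .$$

By (4.3),

$$\sum_iF_i=D(b1_{S'})-\sum_{e\in\delta(S)}\alpha_e\big\{\|b\|\,|\partial_e1_{S'}|-a^{*T}b\;\partial_e1_{S'}\big\}.$$

Every term in braces is nonnegative. Since $\partial_{e_0}1_{S'}=1$, the term for $e_0$ is at least $\kappa\Delta^2/(2R)$. Assumption 3 gives $\alpha(S),\alpha(S')\le\mu\alpha_{e_0}$. Using assumption 2, and then assumption 1, we find

$$\begin{aligned}\frac1{\alpha_{e_0}}\sum_iD(h^i)&\le2\eta\mu^2+2\eta\mu\tau-\frac{\kappa\tau\Delta^2}{2R}+\kappa\tau^2\Delta^2\mu^2\\&\le3\eta\mu^2-\frac{\kappa\Delta^2}{16R^2\mu^2}\ \le\ -\frac{\eta\mu^2}{16}.\end{aligned}$$

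The sum has at most $\mu$ terms, and the result follows. ▪

To select a descent direction from the list, evaluate each $D(h^i)$ to within $\eta\alpha_{e_0}/40$ and take the smallest.

**TWO-DROP ALGORITHM**

Whenever a probe with threshold $-\varepsilon/2$ returns a bond $S$, stop with the direction $a(s)1_S$.

(1) [Treat the directions near the axis]

Let $J$ be the least integer with $2^{-J}\le\varepsilon/2$. Call PROBE$(0,-\varepsilon/2)$ and PROBE$(2^{-J},-\varepsilon/2)$. Then carry out steps 2 to 6 for $\rho=2^{-1},\dots,2^{-J}$.

(2) [Initialize]

Divide $[\rho,2\rho]$ into the least number of equal intervals whose width $w$ satisfies $\kappa w^2\le\frac12$. Call these intervals *live*.

(3) [Finish this range if the intervals are short]

Set $\eta\leftarrow\kappa w^2$. If $\eta\le\varepsilon/2$, call PROBE$(s,-\varepsilon/2)$ at each end $s$ of a live interval and pass to the next $\rho$.

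(4) [Look for almost tight bonds]

Call PROBE$(s,\eta)$ at each end $s$ of a live interval. If a bond $S$ is returned, *mark* $s$. Label it with a heaviest edge of $\delta(S)$ and with the end of that edge that lies in $S$.

(5) [Combine two bonds]

If two marked points have the same label and are at least $7R\mu^2w$ apart, stop with the descent direction from Lemma 4.2.

(6) [Refine]

Discard the live intervals that have no marked end, and halve the others. Erase the marks, set $w\leftarrow w/2$ and go to 3.

**Theorem 4.1.** *Let $x$ be a stationary point and let $\varepsilon\in(0,1)$ be rational. When the algorithm is run for each of the eight symmetries,*

(1) *it uses $O(\mu^3\log^2(2/\varepsilon))$ minimum cuts, and it takes polynomial time when the data and $x$ are rational, and*

(2) *either it returns a 2-drop descent direction, or no 1-drop direction has margin $\varepsilon$.*

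**Proof.**

Part 1 [The number of probes.]

Step 2 creates $O(1)$ intervals, by (4.1). In each pass the marked points lie on a grid of spacing $w$, and there are at most $2\mu$ labels. If step 5 does not stop, each label occurs at most $7R\mu^2$ times. At most $28R\mu^3$ intervals then have a marked end, so at most $56R\mu^3$ are live in the next pass.

Each pass divides $\eta$ by four. There are thus $O(\log(2/\varepsilon))$ passes for each of $O(\log(2/\varepsilon))$ ranges. The points and thresholds probed have $O(\log(2/\varepsilon))$ bits.

Part 2 [Correctness.]

Every direction returned is a 2-drop descent direction, by Lemmas 4.1 and 4.2. Suppose that some 1-drop direction has margin $\varepsilon$. In one of the eight runs there are then $S$ and $\bar s\in[0,1]$ with $d_S(\bar s)<-\varepsilon$. We show that this run returns a direction.

Suppose first that $\bar s\le2^{-J}$. The function $\psi$ varies by at most $\varepsilon/2$ on $[0,2^{-J}]$, and $d_S-\psi$ is affine. So $d_S<-\varepsilon/2$ at one end of this interval, and step 1 stops.

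Otherwise $\bar s$ lies in one of the ranges $[\rho,2\rho]$. By (4.2), a live interval containing $\bar s$ has an end at which $d_S<\eta-\varepsilon$. Step 4 must mark that end, so $\bar s$ remains in a live interval. Unless the run stops earlier, step 3 is eventually reached with $\eta\le\varepsilon/2$. One of its probes is then made at a point where $d_S<-\varepsilon/2$, and this probe returns a bond. ▪

The argument used for $[0,2^{-J}]$ also shows that probing a uniform grid solves DROP$(1,1)$ with $O(1/\varepsilon)$ minimum cuts. Very small margins are therefore essential in §3. The second dropped edge reduces the dependence on $1/\varepsilon$ from polynomial to polylogarithmic.

## 5. Dropping Many Edges

We now show that Theorem 4.1 has no counterpart when two drops are promised in place of one.

An *addition system* consists of unknowns $t_1,\dots,t_N\in[0,1]$, the condition $t_1=1$, and equations $t_i+t_j=t_k$, in which indices may repeat. Its *size* is the number of unknowns plus the number of equations. We first show that solutions with few distinct values are hard to find. We then turn these values into velocities of facilities.

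The first step is a gap statement of the kind that Barto and Kozik [1] prove for constraint problems with lists of constant size. Polynomial gaps have recently been obtained for the related problem of finding sparse vectors in a subspace [17]. We give a direct proof of the form needed here, by running the usual dynamic program for SUBSET SUM modulo many small numbers.

An instance of that NP-complete problem [7] asks whether some of the positive integers $a_1,\dots,a_r$ add up to $a_0$. Choose $B\ge\max\{r,2\}$, polynomial in the length of the instance, with $a_0+\dots+a_r<2^B$.

**Lemma 5.1.** *For any $\ell\ge2$ one can construct, in time polynomial in $B$ and $\ell$, a solvable addition system of size $O(\ell^8B^9\log^2(\ell B))$ such that*

(1) *if the SUBSET SUM instance has a solution, the system has a 0–1 solution, and*

(2) *if the system has a solution with at most $\ell$ distinct values, the SUBSET SUM instance has a solution.*

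**Proof.**

Part 1 [The system.]

The equation $t+t=t$ provides the constant $0$, and with it we can equate two unknowns. A longer sum is expressed by introducing an unknown for each partial sum.

Let $P$ consist of the first $B^2\ell^2+B$ primes. A *modulus over* a set of primes is one of those primes or a product of two distinct ones. For every modulus $M$ over $P$ and every residue $z$ modulo $M$, introduce unknowns $\xi(M,i,z)$ for $0\le i\le r$, and $\zeta(M,i,z,b)$ for $1\le i\le r$ and $b\in\{0,1\}$. With $\pi$ and $\pi'$ denoting distinct primes of $P$, impose

$$\xi(M,0,0)=1,\qquad \xi(M,0,z)=0\ \ (z\not\equiv0),\qquad \xi(M,r,z)=0\ \ (z\not\equiv a_0), \tag{5.1}$$

$$\xi(M,i-1,z)=\zeta(M,i,z,0)+\zeta(M,i,z,1), \tag{5.2}$$

$$\xi(M,i,z)=\zeta(M,i,z,0)+\zeta(M,i,z-a_i,1), \tag{5.3}$$

$$\zeta(\pi,i,z,b)=\sum_{z'\equiv z\ (\mathrm{mod}\ \pi)}\zeta(\pi\pi',i,z',b), \tag{5.4}$$

$$\sum_{z,b}\zeta(\pi,i,z,b)=1. \tag{5.5}$$

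There are at most $|P|^2$ moduli, each of magnitude $O(|P|^2\log^2|P|)$ by Chebyshev's estimate. This gives the stated size.

Suppose $\sum b_ia_i=a_0$ with $b_i\in\{0,1\}$, and put $\sigma_i=\sum_{j\le i}b_ja_j$. Set $\xi(M,i,\sigma_i)=1$ and $\zeta(M,i,\sigma_{i-1},b_i)=1$, and set the other $\xi$ and $\zeta$ to zero. All partial sums are then $0$ or $1$, which proves statement 1.

Part 2 [Decoding a solution with at most $\ell$ values.]

The partial sums in (5.5) are unknowns, and they increase at each positive term. Each sum (5.5) therefore has at most $\ell$ positive terms.

By induction on $i$ we construct a nonempty set $\Sigma_i$ of at most $\ell$ subset sums of $a_1,\dots,a_i$, and a set $P_i\subset P$ with $|P_i|\ge|P|-iB\ell^2$, such that

(a) the members of $\Sigma_i$ are distinct modulo each prime of $P_i$, and

(b) for each modulus $M$ over $P_i$, the residues $z$ with $\xi(M,i,z)>0$ are exactly the residues of the members of $\Sigma_i$.

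Begin with $\Sigma_0=\{0\}$ and $P_0=P$. For the step from $i-1$ to $i$, consider only moduli over $P_{i-1}$. By (b) and (5.2), $\zeta(M,i,z,b)$ vanishes unless $z$ is the residue of a member of $\Sigma_{i-1}$. Let $\sigma\in\Sigma_{i-1}$. By (a), the only term of (5.4) that can be nonzero for $z=\sigma$ is the term $z'=\sigma$. Hence

$$\zeta(\pi,i,\sigma,b)=\zeta(\pi\pi',i,\sigma,b)=\zeta(\pi',i,\sigma,b),$$

so $\zeta(M,i,\sigma,b)$ does not depend on $M$.

By (5.5) and (a), this common value is positive for at least one and at most $\ell$ pairs $(\sigma,b)$. Let $\Sigma_i$ consist of the corresponding numbers $\sigma+ba_i$. Then (5.3) gives (b). To obtain (a), delete from $P_{i-1}$ every prime that divides the difference of two distinct members of $\Sigma_i$. There are fewer than $\ell^2$ differences, each with fewer than $B$ prime factors. This completes the induction.

Take any $\sigma\in\Sigma_r$. By (b) and (5.1), $\sigma-a_0$ is divisible by every prime of $P_r$, and $|P_r|\ge B$. Since $|\sigma-a_0|<2^B$, we have $\sigma=a_0$.

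Part 3 [Solvability.]

Test by linear programming whether the system has a solution. If it has none, then neither has the SUBSET SUM instance. In that case replace the system by $t_{i+1}+t_{i+1}=t_i$, $1\le i\le\ell$, whose only solution has $\ell+1$ distinct values. ▪

The second step uses the classical addition of lengths by parallel lines, in the form of a parallel redrawing of a graph (see [15]). The construction is chosen so that a 0–1 solution uses only the three corners of a triangle.

Given an addition system, take a new facility $O$, two new facilities $X_i$ and $Y_i$ for each unknown, and a new facility $Z$ for each equation $t_i+t_j=t_k$. A solution $t$ defines a direction $h(t)$ by

$$h_O=(0,0),\qquad h_{X_i}=(t_i,0),\qquad h_{Y_i}=(0,t_i),\qquad h_Z=(t_i,t_j).$$

**Lemma 5.2.** *Given an addition system and an integer $\ell\ge2$, one can construct, in time polynomial in its size and $\ell$, an instance of P1 with these $n$ new facilities and six existing facilities, and a number $\varepsilon$ with $1/\varepsilon\le2^{O(\ell)}n$, such that*

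(1) *$x=0$ is stationary and the new facilities form one component of the active graph,*

(2) *$h(t)$ has margin $\varepsilon$ for every solution $t$, and is a 2-drop direction if $t$ is a 0–1 solution, and*

(3) *if a descent direction takes at most $\ell$ values on the new facilities, then so does $h(t)$ for some solution $t$. If the descent direction is rational, $t$ can be computed from it in polynomial time.*

**Proof.**

Part 1 [The instance.]

Let $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=(1,-1)$. A direction $h$ *respects* a triple $(j,k,d)$ if $h_j-h_k$ is a nonnegative multiple of $d$. We use the triples

$$\begin{array}{ll}(X_i,O,d_1),\ (Y_i,O,d_2),\ (X_i,Y_i,d_3)&\text{for every }i,\\ (X_1,X_i,d_1),\ (Y_1,Y_i,d_2)&\text{for }i\ne1,\\ (Z,X_i,d_2),\ (Z,Y_j,d_1),\ (X_k,Z,d_3)&\text{for every equation }t_i+t_j=t_k.\end{array}$$

There are at most $3n$ triples, and $h(t)$ respects all of them.

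Conversely, suppose that $h$ respects all of them and $h_O=0$. The first two lines give $h_{X_i}=(t_i,0)$ and $h_{Y_i}=(0,t_i)$ for some numbers $0\le t_i\le t_1$. The third gives $h_Z=(t_i,t_j)$ and $t_i+t_j=t_k$. Thus $h$ is either zero or a positive multiple of the direction defined by a solution.

Place the existing facilities at $\pm d_1,\pm d_2,\pm d_3$. For each triple $(j,k,d)$, include in $f$ the terms

$$(1-\varepsilon)\|x_j-x_k\|+\|x_j-d\|+\|x_k+d\|,$$

where $\varepsilon\in(0,\frac12]$ is chosen in Part 3. Statement 1 is immediate. Writing $r=h_j-h_k$ for each triple, we have

$$D(h)=\sum\big(\|r\|-d^{*T}r\big)-\varepsilon\sum\|r\|,\qquad T(h)=(1-\varepsilon)\sum\|r\|. \tag{5.6}$$

Part 2 [Solutions give descent directions.]

For $h=h(t)$ the first sum in (5.6) vanishes and $\sum\|r\|>0$. Hence $D(h)<-\varepsilon T(h)$.

Now let $t$ be a 0–1 solution. Each $X_i$ or $Y_i$ with $i\ne1$ has the same value as one of its neighbors $O$, $X_1$ or $Y_1$. Each $Z$ has the same value as its neighbor $X_i$ or its neighbor $Y_j$, because $t_i+t_j\le1$. So $h(t)$ has three connected level sets.

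Part 3 [Descent directions give solutions.]

Put $\phi_d(r)=\max\{|\det(d,r)|,\,-d^Tr\}$. This vanishes exactly on the nonnegative multiples of $d$. With $\bar p=\max\{p,2\}$, there is a constant $c_1>0$ such that, for $d=d_1,d_2,d_3$,

$$\|r\|-d^{*T}r\ge c_1\phi_d(r)^{\bar p}\qquad(\|r\|\le4). \tag{5.7}$$

Indeed, by strict convexity the left side vanishes on the unit circle only at $d/\|d\|$. It vanishes there to exact order $p$ for $d_1$ and $d_2$, and to exact order $2$ for $d_3$, while $\phi_d$ vanishes to order one. Compactness gives the inequality on the unit circle, and homogeneity extends it to $\|r\|\le4$ with a smaller constant.

Choose $\varepsilon$ to be the reciprocal of an integer, of magnitude $2^{O(\ell)}n$, such that $12n\varepsilon\le c_15^{-(\ell+1)\bar p}$.

Let $h$ be a descent direction with at most $\ell$ values. It is not constant. Translate and scale it so that $h_O=0$ and its largest coordinate has modulus one. Then $\|r\|\le4$ for every triple, and (5.6) and (5.7) give $\phi_d(r)<5^{-\ell-1}$ for every triple.

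Consider the directions that are constant on the level sets of $h$. They are described by at most $2\ell$ scalar variables. Restrict these variables to $[-1,1]$, fix the value at $O$ to be zero, and fix one coordinate at which $h$ equals $\pm1$ to that value. Subject to these conditions, solve the linear program

$$\text{minimize }\theta\quad\text{subject to}\quad \pm\det(d,r)\le\theta,\quad -d^Tr\le\theta\quad\text{for all triples}.$$

Its optimal value is nonnegative and less than $5^{-\ell-1}$, and it is attained at a vertex. The data are integers, there are at most $2\ell+1$ variables, and each constraint has at most five nonzero coefficients, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, a positive value of $\theta$ at a vertex is at least $5^{-\ell-1/2}$.

The optimal value is therefore zero. An optimal solution is a nonzero direction with at most $\ell$ values that respects every triple. By Part 1 it is a positive multiple of some $h(t)$. ▪

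**Theorem 5.1.** *For instances with six existing facilities and stationary point $x=0$,*

(1) *it is NP-hard to distinguish $\nu(x)\le2$ from $n^{1/9}<\nu(x)<\infty$, and*

(2) *DROP$(k,\ell)$ is NP-hard for all fixed $2\le k\le\ell$, even when all numerators and denominators in the input are bounded by a polynomial in $n$.*

**Proof.**

Part 1

Apply Lemmas 5.1 and 5.2 with $\ell=B^{10}$. The construction takes polynomial time, and $n=O(\ell^{8.9}\log^2\ell)$. We may assume that $B$ is large enough for $n<\ell^9$ to hold. The addition system is solvable, so $\nu(0)<\infty$.

If the SUBSET SUM instance has a solution, then $\nu(0)\le2$. If it has none, every solution $t$ takes more than $\ell$ values, and so does $h(t)$. By Lemma 5.2, every descent direction then takes more than $\ell$ values. Hence $\nu(0)\ge\ell>n^{1/9}$.

Part 2

Apply both lemmas with the constant $\ell+1$ in place of $\ell$. Then $1/\varepsilon=O(n)$, and all the numbers are polynomially bounded.

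If the SUBSET SUM instance has a solution, the promise of DROP$(k,\ell)$ holds. Any answer to that problem takes at most $\ell+1$ values. Lemma 5.2 converts it into a solution of the addition system with at most $\ell+1$ values, which can be checked exactly. If the SUBSET SUM instance has no solution, no such solution of the system exists. A polynomial algorithm for DROP$(k,\ell)$ would therefore decide SUBSET SUM. ▪

The same construction shows that the drop number can equal the size of the forest.

**Corollary 5.1.** *For every $N\ge1$ there is an instance with $n=3N$ new facilities, and a nonoptimal stationary point at which they form one component of the active graph, such that $\nu(x)=n-1$.*

**Proof.** Apply Lemma 5.2, with $\ell=3N-1$, to the system $t_{i+1}+t_{i+1}=t_i$, $1\le i<N$. Its only solution is $t_i=2^{1-i}$, and the $3N$ values of $h(t)$ are distinct. ▪

## 6. Concluding Remarks

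In the instances of §3 and §5, the origin is the best site at which to place all the new facilities together. By convexity, any better placement is itself a descent direction from $x=0$. The proofs thus show that it is NP-hard to decide whether two sites can do better than one. It is also NP-hard to distinguish instances in which three sites can do better than one from instances in which $n^{1/9}$ sites cannot.

These results concern the economy of a single step. They do not make P1 itself hard, since it can be solved to any prescribed accuracy by interior point methods [16]. Nor do they settle whether the perturbation scheme of [3], which may separate a cluster over many small steps, always succeeds. Theorem 4.1 has been proved only in the plane, and we have not tried to optimize the exponent $1/9$.
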